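\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}

\title{The Exact Uniform Rate of Censored Quantile Regression Forest}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Censored quantile regression forest estimates conditional quantiles of a right-censored response without a parametric model. Its existing guarantee is consistency at one test point and one quantile level, given a consistent estimator of the censoring distribution. We find the order of its error uniformly over test points and levels, with the censoring distribution estimated by the forest itself. For $B$ trees with node size $m$, grown on subsamples of $s$ out of $n$ observations, the worst case over Lipschitz models and balanced random-split rules, honest or not, has order
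\[
\Big(\frac ms\Big)^{a}+\sqrt{\frac{\log\log s}{m}}+\sqrt{\frac{\log s}{m}\Big(\frac sn+\frac1B\Big)}+\frac1B ,
\]
truncated at one, for an explicit exponent $a$. The upper and lower bounds match for all tuning parameters, which gives necessary and sufficient conditions for uniform consistency. In particular, subsampling lowers the critical node size from $\log n$ to $\log\log n$. We also show that discarding the widest leaves gives a polynomially faster rate with a bounded number of trees.
\end{abstract}

\section{Introduction}

Time-to-event data are often incomplete, because a study ends or a subject leaves before the event. Conditional quantiles suit such data, since they can be identified when the conditional mean cannot. A fitted quantile function is usually read at many covariate values, some of them chosen after seeing the fit, as when one looks for the patients with the shortest median survival. This use calls for error bounds that hold at all covariate values at once.

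\citet{li2020} proposed \emph{censored quantile regression forest}, which inserts forest weights into an estimating equation adjusted for censoring. Their main result (Theorem 2 there) states consistency at a fixed test point and a fixed level. It has no rate, and the number of trees plays no part in it. It assumes that the censoring distribution is estimated consistently, which for the forest-based estimator they use is supported by simulation. For trees that are not honest, its proof relies on \citet{meinshausen2006}, where the dependence of the weights on the responses is not taken into account.

In this paper, we determine the worst-case uniform error of the same estimator, up to constants, as a function of all its tuning parameters (Theorem~\ref{thm:main}). The result appears to be new even without censoring. Existing uniform bounds for response-dependent splits have a stochastic term of at least $\sqrt{\log n/m}$. We show that this term hides two different costs. Choosing a leaf after seeing its responses costs $\log\log s$, and averaging does not reduce this. Maximizing over test points costs $\log s$, and averaging divides this by $\min\{B,n/s\}$. There is also a bias of order $1/B$, caused by rare leaves that are never cut in some direction. When few candidate variables are drawn at each node, it is present for every splitting criterion (Theorem~\ref{thm:floor}). A trimming step removes it (Theorem~\ref{thm:trim}).

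\subsection{Related Work}

For censored data, \citet{cui2022} proved concentration bounds and pointwise and integrated rates for survival forests with $m\gg\log n\log\log n$, building on the adaptive concentration of \citet{wager2015}. \citet{zhou2024} proved weak convergence of a censored quantile forest at a fixed test point, around the mean tree prediction. For complete data, \citet{elie2022} proved consistency of quantile forests and pointed out the simplification in \citet{meinshausen2006}. Honest forests at a fixed point were studied by \citet{wager2018} and \citet{athey2019}. Our exponent $a$ comes from a refinement of the leaf diameter bounds of \citet{meinshausen2006} and \citet{wager2018}. For median cuts it agrees with the exponent that \citet{klusowski2021} found for centered forests.

The closest results on uniform error are the following. \citet{bettinger2026a} bound the error of a regression tree by $\sqrt{\log n/m}$ plus the leaf diameter. They and \citet{bettinger2026b} reach the minimax uniform rate when the leaves are shape-regular and hold at least a multiple of $\log n$ points. Random splitting does not ensure shape regularity. \citet{zhang2024} obtain optimal rates by balancing the split directions. \citet{bladt2026} prove uniform consistency of honest trees, provided that all leaves shrink. Their Proposition 2.23 shows that this proviso fails for centered trees if some coordinate is chosen with probability below $1/2$, and they therefore modify the splitting scheme. That observation is the starting point of our $1/B$ lower bound. Our upper bound shows that the unmodified forest is uniformly consistent nevertheless, however slowly $B$ grows. The fact that rectangles of a given volume through a point come in only polylogarithmically many shapes underlies the work of \citet{lin2006}.

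\section{Forest Weights}

We observe i.i.d.\ data $\cD=\{(X_i,Y_i,\delta_i)\}_{i=1}^n$, where $X_i\in[0,1]^p$, $Y_i=\min\{T_i,C_i\}$ and $\delta_i=\ind(T_i\le C_i)$.

\paragraph{Random forest.}
For $b=1,\dots,B$, let $I_b$ be a uniformly drawn subset of $\{1,\dots,n\}$ of size $s$, and let $\theta_b$ be an independent randomization. The pairs $(I_b,\theta_b)$ are i.i.d.\ and independent of $\cD$. A \emph{splitting rule} is a measurable map from $(\cD,I_b,\theta_b)$ to a recursive partition of $[0,1]^p$ by cuts $\{x_j<z\}$, $\{x_j\ge z\}$. With $R_b(x)$ the leaf of tree $b$ containing $x$, the forest weights are
\begin{equation}\label{eq:weights}
w_i(x)=\frac1B\sum_{b=1}^B w_{bi}(x),\qquad
w_{bi}(x)=\frac{\ind\{i\in I_b,\ X_i\in R_b(x)\}}{\#\{l\in I_b: X_l\in R_b(x)\}} .
\end{equation}
The case $s=n$ gives the weights of \citet{meinshausen2006}.

\paragraph{Honest forest.}
The forest is \emph{honest} if each tree also draws, uniformly, a set $I_b'$ disjoint from $I_b$ of a fixed size between $0$ and $s$, and its partition depends only on the covariates in $I_b$, the observations in $I_b'$ and independent randomization. This is the construction used in generalized random forests. Honesty is assumed only in Section~\ref{sec:honest}.

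\section{Censored Quantile Regression Forest}

\subsection{Estimating Equation}

Write $F(q|x)=\PP(T\le q|x)$, $G(q|x)=\PP(C>q|x)$, $H(q|x)=\PP(Y\le q|x)$ and $H_0(q|x)=\PP(Y\le q,\delta=0|x)$. Let $\hat H(q|x)=\sum_iw_i(x)\ind(Y_i\le q)$, and define $\hat H_0$ likewise. The estimating function of \citet{li2020} and its population version are
\[
S_n(q;\tau,x)=(1-\tau)\hat G(q|x)-\{1-\hat H(q|x)\},\qquad
S(q;\tau,x)=(1-\tau)G(q|x)-\{1-H(q|x)\}.
\]
Here $\hat G$ is their version of the estimator of \citet{beran1981},
\begin{equation}\label{eq:beran}
\hat G(q|x)=\prod_{i:\,Y_i\le q,\ w_i(x)>0}\Big\{1-\frac{w_i(x)}{\sum_l w_l(x)\ind(Y_l\ge Y_i)}\Big\}^{1-\delta_i}.
\end{equation}

\subsection{Estimator and Error}

Fix $r>0$. The estimator $\hat q_\tau(x)$ minimizes $|S_n(q;\tau,x)|$ over $q\in[-r,r]$, and we take the smallest minimizer. We measure its error over all levels whose quantile lies in the search interval:
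\[
\err(x)=\sup\big\{|F(\hat q_\tau(x)|x)-\tau| : F(-r|x)\le\tau\le F(r|x)\big\}.
\]
If $F(\cdot|x)$ is strictly increasing, then $\err(x)\to0$ implies that $\hat q_\tau(x)$ tends to the true quantile $q_\tau(x)$. If it has a density at least $f_0$ on $[-r,r]$, then $|\hat q_\tau(x)-q_\tau(x)|\le\err(x)/f_0$.

\section{Theoretical Developments}

This section states the results. All proofs are in the Appendix.

\subsection{Uniform Consistency and Its Rate}

Throughout, $X$ has a density between $1/\zeta$ and $\zeta$ on $[0,1]^p$, and $1\le m\le s\le n$ with $s\ge16$.

\begin{condition}[Lipschitz in $x$]\label{c:lip}
For every $q\le r$, both $H(q|x)$ and $H_0(q|x)$ are $L$-Lipschitz in $x$ for the $\ell_1$ norm.
\end{condition}

The requirement on $H$ is that of \citet{li2020}. The one on $H_0$ replaces their assumption that $\hat G$ is consistent. By integration by parts, both hold for some $L$ if $F$ and $G$ are Lipschitz in $x$, uniformly in $q$.

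\begin{condition}[Identification]\label{c:id}
Given $X=x$, the variables $T$ and $C$ are independent, their distribution functions are continuous on $(-\infty,r]$, and $\PP(Y>r|x)\ge\kappa>0$.
\end{condition}

\citet{li2020} assume strictly increasing distribution functions, which gives such a $\kappa$ by compactness, and they use continuity in their proof.

\begin{condition}[Tree splitting]\label{c:tree}
There are $\gamma,\pi\in(0,1/2]$ such that:
\begin{enumerate}
\item[(a)] A node holding $k$ points of $I_b$ is split if and only if $k\ge2m$. Each child receives at least $\max\{m,\lfloor\gamma k\rfloor\}$ of them.
\item[(b)] Given $\cD$, $I_b$ and the cuts at smaller depths, a node that is split uses each coordinate with probability at least $\pi$.
\end{enumerate}
\end{condition}

These are the usual balance and random-split requirements. Subject to them, the rule may use the responses in any way.

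\begin{condition}[Design]\label{c:design}
The density of $X$ is $L$-Lipschitz.
\end{condition}

Condition~\ref{c:design} serves only to identify the exponent. Let $a\in(0,1)$ be the root of
\begin{equation}\label{eq:a}
\pi(1-\gamma)^{1-a}+(1-\pi)\gamma^{-a}=1 ,
\end{equation}
and put
\[
N=\min\{B,\lfloor n/s\rfloor\},\qquad
\epsilon_n^0=\Big(\frac ms\Big)^a+\sqrt{\frac{\log\log s}{m}},\qquad
\epsilon_n=\epsilon_n^0+\sqrt{\frac{\log s}{mN}} .
\]
Unless stated otherwise, the constants in $\lesssim$ and $\gtrsim$ depend only on $p,\zeta,L,\kappa,\gamma,\pi$. We first bound the estimating function.

\begin{theorem}\label{thm:score}
Under Conditions \ref{c:lip}--\ref{c:design}, the quantity $\Sigma(x)=\sup_{\tau\in[0,1]}\sup_{q\le r}|S_n(q;\tau,x)-S(q;\tau,x)|$ satisfies
\[
\E\sup_x\Sigma(x)\lesssim\epsilon_n+1/B,\qquad \sup_x\E\,\Sigma(x)\lesssim\epsilon_n^0 .
\]
\end{theorem}

The main result transfers these bounds to the quantiles and shows that no term can be improved.

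\begin{theorem}\label{thm:main}
(i) Under Conditions \ref{c:lip}--\ref{c:design},
\[
\E\sup_x\err(x)\lesssim\epsilon_n+1/B,\qquad \sup_x\E\err(x)\lesssim\epsilon_n^0 .
\]
Without Condition~\ref{c:design}, the same holds with $a$ replaced by $\log\{1-\pi\gamma/(4\zeta^2)\}/\log\gamma>0$.

(ii) Let $p\ge2$, $\pi<1/p$, $\kappa\le1/4$ and $L>0$. Let $\sup^*$ denote the supremum over all distributions and splitting rules satisfying Conditions \ref{c:lip}--\ref{c:design}. For every $n,s,m,B$,
\[
{\sup}^*\,\E\sup_x\err(x)\gtrsim\min\{1,\epsilon_n+1/B\},\qquad
{\sup}^*\sup_x\E\err(x)\gtrsim\min\{1,\epsilon_n^0\}.
\]
\end{theorem}

\begin{corollary}\label{cor:iff}
Let $p,\pi,\kappa,L$ be as in Theorem~\ref{thm:main}(ii), and let $s,m,B$ depend on $n$. Then $\sup_x\err(x)\to0$ in probability, for all distributions and all sequences of rules satisfying Conditions \ref{c:lip}--\ref{c:tree}, if and only if
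\[
\frac ms\to0,\qquad \frac{m}{\log\log s}\to\infty,\qquad \frac{m\min\{B,n/s\}}{\log s}\to\infty,\qquad B\to\infty .
\]
\end{corollary}

When $s$ is proportional to $n$, the critical node size is thus $\log n$, however many trees are grown. When $s=\lfloor n/\log n\rfloor$ and $B\ge\log n$, it is $\log\log n$.

At a fixed point with $s=n$, the conditions become $m/n\to0$ and $m/\log\log n\to\infty$. The requirement $m\to\infty$ in \citet{li2020} is therefore not enough if the splits may use the responses. Appendix~\ref{app:main} gives an example in which the convergence of $S_n$ in their Theorem 1 fails.

Any other estimator $\hat G$ may be used in place of \eqref{eq:beran}. The upper bounds then hold with the expected sup-norm error of $\hat G$ added, and the requirement on $H_0$ is not needed.

\subsection{The Number of Trees}

The lower bounds above concern the worst splitting rule. The term $1/B$ is more general. We say that a rule \emph{draws few candidates} if each node, when reached, draws a fresh set of coordinates from a fixed distribution, the cut uses a member of this set, and each coordinate belongs to the set with probability at most $\bar\pi<1/2$. For example, take a uniformly chosen set whose size is random, has mean below $p/2$, and equals one with positive probability. This also satisfies Condition~\ref{c:tree}(b), whatever criterion selects the cut.

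\begin{theorem}\label{thm:floor}
Assume Conditions \ref{c:lip}--\ref{c:design} and $T\ge0$. Suppose that for some $q_0\in(0,r)$ the function $F(q_0|x)$ is not constant in $x$, and $F(q_0|x)<F(r|x)$ for all $x$. There are $c,K>0$, depending only on the distribution and on $r,q_0,\gamma,\pi,\bar\pi$, such that every rule that draws few candidates has
\[
\E\sup_x\err(x)\ge c/B-K\epsilon_n .
\]
\end{theorem}

For each such model and rule, the uniform error is thus of exact order $1/B$ whenever $\epsilon_n=o(1/B)$.

Optimizing in Theorem~\ref{thm:main}, the best worst-case rate of the forest is $(\log n/n)^{a/(1+2a)}$, and it requires $B\gtrsim(n/\log n)^{a/(1+2a)}$. Both can be improved without changing the trees. The \emph{trimmed forest} averages in \eqref{eq:weights} only over the $\lceil B/2\rceil$ trees whose leaves at $x$ have the smallest $\ell_1$ diameter. Let
\[
a^*=\frac{\pi\log(1-\gamma)}{\pi\log(1-\gamma)+(1-\pi)\log\gamma}.
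\]

\begin{theorem}\label{thm:trim}
We have $a^*>a$. Assume Conditions \ref{c:lip}--\ref{c:design} and fix $\alpha\in(0,a^*)$. There is a constant $B_0$ such that for all $B\ge B_0$ the trimmed forest satisfies
\[
\E\sup_x\err(x)\lesssim\Big(\frac ms\Big)^{\alpha}+\sqrt{\frac{\log\log s}{m}}+\sqrt{\frac{\log s}{mN}} .
\]
The constants, including $B_0$, may depend on $\alpha$, but not on $n,s,m,B$.
\end{theorem}

So $B_0$ trees give the rate $(\log n/n)^{\alpha/(1+2\alpha)}$. For median cuts on uniformly chosen coordinates, $a^*=1/p$, and the exponent is arbitrarily close to the minimax exponent $1/(p+2)$ of Lipschitz regression \citep{stone1982}.

\subsection{Honest Forests}\label{sec:honest}

The theorem of \citet{li2020} also covers honest forests, whose node size may be bounded. For these, the second term of the rate disappears.

\begin{proposition}\label{prop:honest}
Under Conditions \ref{c:lip}--\ref{c:design}, an honest forest satisfies
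\[
\sup_x\E\err(x)\lesssim\Big(\frac{m+\log s}{s}\Big)^a+\frac{\log(2mN)}{\sqrt{mN}} .
\]
If every threshold is an observed covariate value or the midpoint of two such values, then also
\[
\E\sup_x\err(x)\lesssim\Big(\frac{m+\log s}{s}\Big)^a+\frac{\log n}{\sqrt{mN}}+\frac1B .
\]
Condition~\ref{c:design} can be dropped as in Theorem~\ref{thm:main}(i).
\end{proposition}

Our lower bounds for the other three terms use rules that ignore the responses. In the setting of Theorem~\ref{thm:main}(ii), the uniform bound is therefore sharp up to logarithmic factors.

\section{Discussion}

We have found the worst-case uniform rate of censored quantile regression forest and the exact tuning conditions for its uniform consistency. Some questions remain open. Apart from Theorem~\ref{thm:floor}, the lower bounds use rules built for the purpose, and a particular criterion such as CART may do better. They do not cover the boundary value $\pi=1/p$. The constants depend on $p$, so the results do not address adaptation to sparsity in high dimensions. For honest forests, the exact logarithmic factors are not determined.

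\appendix
\section{Theorems and Proofs}

\subsection{Notation and Tools}

The letters $c,K$ denote positive constants that may change from line to line. Let $\mu$ be the law of $X$ and $|R|$ the volume of $R$. Rectangles are axis-parallel. Let $\cF$ consist of the constant $1$ and the functions $\ind(y\le q)$ and $\ind(y\le q,\delta=0)$ for $q\le r$. For a signed measure $\nu$, put $\|\nu\|=\sup_{f\in\cF}|\nu f|$.

Let $P_x$ and $P_R$ be the laws of $(Y,\delta)$ given $X=x$ and given $X\in R$. Let $\hat P_x$ and $\hat P_{b,x}$ be the empirical laws with weights $w_i(x)$ and $w_{bi}(x)$. Write $\xi_b(x)=\|\hat P_{b,x}-P_{R_b(x)}\|\le1$, and let $D_b(x)\le p$ be the $\ell_1$ diameter of $R_b(x)$. By Condition~\ref{c:lip},
\begin{equation}\label{eq:decomp}
\Delta(x):=\|\hat P_x-P_x\|\le\frac1B\sum_b\xi_b(x)+\frac LB\sum_bD_b(x).
\end{equation}

We use three published facts.
\begin{enumerate}
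\item[(F1)] For $s$ i.i.d.\ variables $Z_i$ and a rectangle $Q$, $\E\sup_{R\subset Q}|\sum_i\{\ind_R(Z_i)-\PP(Z_1\in R)\}|\le K\sqrt{s\,\PP(Z_1\in Q)}$. The supremum is over rectangles, and $K$ depends only on the dimension \citep[Theorems 2.6.7 and 2.14.1]{vdv1996}.
\item[(F2)] Let $\#R$ count the points of $I_b$ in $R$. There is an event $\cE_b$, determined by $(X_i)_{i\in I_b}$ and of probability at least $1-1/s$, on which $|\#R-s\mu(R)|\le K(\sqrt{\#R\log s}+\log s)$ for all rectangles $R$ \citep[Theorem 5.1]{boucheron2005}.
\item[(F3)] The indicators $\ind(i\in I_b)$ are negatively associated. For nonnegative increasing functions of disjoint groups of them, the mean of the product is therefore at most the product of the means \citep{joagdev1983}.
\end{enumerate}

We also use two elementary devices.

\emph{Fewer trees.} If the random functions $g_b$ are exchangeable, then $\E\sup_xB^{-1}\sum_{b\le B}g_b(x)$ is nonincreasing in $B$. Indeed, an average over $B$ indices is the mean of the averages over all subsets of a given smaller size.

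\emph{Corner points.} Each tree has at most $s/m$ leaves, which we number. To a label $((b_1,l_1),\dots,(b_p,l_p))$ attach the point whose $j$th coordinate is the lower endpoint, in direction $j$, of leaf $l_j$ of tree $b_j$ (zero if there is no such leaf). There are at most $(Bs/m)^p$ labels. The lower corner of $\bigcap_bR_b(x)$ is one of these points, and it lies in the same leaves as $x$. Given $\cD$, all subsamples and the trees named in a label, the point is fixed, and the other trees are independent with their laws given $(\cD,I_b)$.

\subsection{Proof of Theorem \ref{thm:score}}

The first lemma is the standard stability of the product-limit map.

\begin{lemma}\label{lem:beran}
Almost surely, for any nonnegative weights with sum one, $\sup_{q\le r}|\hat G(q|x)-G(q|x)|\lesssim\Delta(x)$.
\end{lemma}

\begin{proof}
Drop $x$. We may assume $\Delta\le\kappa/8$, so that $1-\hat H\ge\kappa/2$ on $(-\infty,r]$. Put
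\[
\hat\Gamma(q)=\int_{(-\infty,q]}\frac{d\hat H_0(u)}{1-\hat H(u-)},\qquad
\Gamma(q)=\int_{-\infty}^q\frac{dH_0}{1-H}=-\log G(q).
\]
Replacing the denominator of $\hat\Gamma$ by $1-H$ changes it by at most $2\Delta/\kappa^2$. Integration by parts gives $|\int_{(-\infty,q]}(1-H)^{-1}d(\hat H_0-H_0)|\le2\Delta/\kappa$. Hence $|\hat\Gamma-\Gamma|\lesssim\Delta$.

Since $H_0$ is continuous, the jumps of $\hat\Gamma$ are at most $4\Delta/\kappa\le1/2$. Their sum is at most $2/\kappa$. There are no ties among the $Y_i\le r$, so $\hat G$ is the product of one minus these jumps. As $|\log(1-u)+u|\le u^2$ on $[0,1/2]$, we get $|\log\hat G+\hat\Gamma|\le8\Delta/\kappa^2$.
\end{proof}

The next lemma separates the two logarithmic costs. It uses only that leaves hold between $m$ and $2m$ points.

\begin{lemma}\label{lem:noise}
We have
\[
\E\sup_x\frac1B\sum_b\xi_b(x)\lesssim\sqrt{\frac{\log\log s}m}+\sqrt{\frac{\log s}{mN}},\qquad
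\sup_x\E\,\xi_1(x)\lesssim\sqrt{\frac{\log\log s}m}.
\]
\end{lemma}

\begin{proof}
By passing to fewer trees, assume $B=N$.

\emph{Step 1: reduction to fixed boxes.} Let
\[
V_b(R,f)=\sum_{i\in I_b}\big[f(Y_i,\delta_i)\ind_R(X_i)-\E\{f(Y,\delta)\ind_R(X)\}\big],\qquad v=4\zeta m/s .
\]
For $R=R_b(x)$ we have $\#R\,(\hat P_{b,x}-P_R)f=V_b(R,f)-V_b(R,1)P_Rf$. If the leaf has volume above $v$, it contains a rectangle $R'\ni x$ of volume $v$, and $|V_b(R',1)|\ge4m-2m$. So whatever the volume of the leaf,
\[
\xi_b(x)\le\frac2m\sup\{|V_b(R,f)|:R\ni x,\ |R|\le v,\ f\in\cF\}.
\]
Let $d=\max\{0,\lfloor\log_2(1/v)\rfloor-p\}$. For $z\in\{0,2^{-d},\dots,1\}^p$ and nonnegative integers $k_1,\dots,k_p$ with sum $d$, define
\[
Q(z,k)=\prod_j[z_j-2^{1-k_j},z_j+2^{1-k_j}],\qquad |Q(z,k)|=4^p2^{-d}\lesssim m/s .
\]
A rectangle $R\ni x$ in $[0,1]^p$ with sides $h_j$ and volume at most $v$ has $\sum_j\lfloor\log_2(1/h_j)\rfloor\ge d$. Hence, for some $k$, $h_j\le2^{-k_j}$ for all $j$. Then $R\subset Q(z,k)$, where $z$ is a grid point nearest to $x$. With $V_b^*(Q)=\sup_{R\subset Q,f}|V_b(R,f)|$, this gives
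\begin{equation}\label{eq:tuples}
\sup_x\sum_b\xi_b(x)\le\frac2m\max_{z,k^1,\dots,k^N}\ \sum_{b=1}^NV_b^*\big(Q(z,k^b)\big).
\end{equation}
Each tree has its own shape $k^b$, but the location $z$ is shared. The maximum thus has at most $(2^d+1)^p(d+1)^{pN}\le\exp\{K(\log s+N\log\log s)\}$ terms.

\emph{Step 2: concentration over overlapping subsamples.} Fix boxes $Q_1,\dots,Q_N$ of this kind and let $V=\sum_bV_b^*(Q_b)$. Write $I=(I_b)_b$. The mean $\E[V|I]$ does not depend on $I$, and it is $\lesssim N\sqrt m$ by (F1) in dimension $p+2$.

Let $c_i(y)=\sum_b\ind(i\in I_b,\ y\in Q_b)$. Replacing observation $i$ by one with covariate $X_i'$ changes $V$ by at most $c_i(X_i)+c_i(X_i')$. Given $I$, the $i$th Doob martingale difference of $V$ is therefore bounded in absolute value by $c_i(X_i)+\int c_i\,d\mu$. Let $\psi(u)=e^u-1-u$. From $e^u\le1+u+\psi(|u|)$ and the convexity of $\psi$, for $\lambda>0$,
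\[
\E[e^{\lambda(V-\E V)}\mid I]\le\prod_{i=1}^n\Big\{1+\int\psi(2\lambda c_i(y))\,\mu(dy)\Big\}.
\]
The factors are increasing functions of disjoint groups of indicators, so (F3) applies. For fixed $y$, the variable $c_i(y)$ is binomial with mean $u(y)=(s/n)\sum_b\ind_{Q_b}(y)$, and $u(y)\le1$ because $N\le n/s$. For $\lambda\le1$ it follows that
\[
\E\,\psi(2\lambda c_i(y))\le\exp\{u(y)(e^{2\lambda}-1)\}-1-2\lambda u(y)\le K\lambda^2u(y).
\]
Since $n\int u\,d\mu=s\sum_b\mu(Q_b)\lesssim mN$, we obtain $\E e^{\lambda(V-\E V)}\le\exp(K\lambda^2mN)$.

\emph{Step 3.} By \eqref{eq:tuples} and the exponential bound for a maximum,
\[
\E\sup_x\frac1N\sum_b\xi_b(x)\lesssim\frac1{\sqrt m}+\lambda+\frac{\log s+N\log\log s}{\lambda mN},\qquad 0<\lambda\le1 .
\]
Take $\lambda^2=(\log s+N\log\log s)/(mN)$. If this exceeds one, the claim is trivial. For the second claim, take one tree and one $z$, which removes the term $\log s$.
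\end{proof}

For $k\in(0,2]$, let $a_k\in(0,k)$ solve $\phi_k(a_k)=1$, where
\[
\phi_k(\alpha)=\pi(1-\gamma)^{k-\alpha}+(1-\pi)\gamma^{-\alpha}.
\]
This function is increasing in $\alpha$ and decreasing in $k$, so $a=a_1<a_2$. Let $m_1=\max\{m,A\log s\}$, for a large constant $A$ fixed in the next proof, and let $\rho=\min\{1,m_1/s\}$. Treating the cases $m_1=m$ and $m_1>m$ separately gives, for each fixed $\alpha>0$,
\begin{equation}\label{eq:rho}
\rho^\alpha\lesssim(m/s)^\alpha+m^{-1/2},\qquad \log(s/m)\lesssim1+\log(1/\rho).
\end{equation}

\begin{lemma}\label{lem:moment}
On $\cE_b$, for all $x$ and $k\in(0,2]$, we have $\E[D_b(x)^k\mid\cD,I_b]\lesssim\rho^{a_k}$. Without Condition~\ref{c:design}, this holds with $a_k=\log\{1-\pi+\pi(1-\gamma_0)^k\}/\log\gamma$, where $\gamma_0=\gamma/(4\zeta^2)$.
\end{lemma}

\begin{proof}
Condition on $(\cD,I_b)$ and fix a coordinate $j$. Let $R^0\supset R^1\supset\cdots$ be the nodes containing $x$, with counts $n_t$ and widths $h_t$ in direction $j$. Let $\sigma=\min\{t:n_t<2m_1\}$ and $u_t=n_{t+1}/n_t$. For $t<\sigma$ the node is split, and $\gamma-1/n_t\le u_t\le1-\gamma+1/n_t$.

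If $A$ is large, both children hold at least $\gamma n_t/2$ points. By (F2), for $R^t$ and for both children, the ratio $s\mu(R)/\#R$ is then within $\eta_t=K\sqrt{\log s/n_t}\le1/3$ of one. The counts decrease geometrically, so $\sum_{t<\sigma}(\eta_t+1/n_t)\lesssim1$.

Suppose that step $t<\sigma$ cuts coordinate $j$. The discarded child has mass at least $\gamma\mu(R^t)/4$, so
\begin{equation}\label{eq:contract}
h_{t+1}\le(1-\gamma_0)h_t .
\end{equation}
The nodes $R^t$ and $R^{t+1}$ have the same sides in the other directions. By Condition~\ref{c:design}, their average densities therefore differ by at most $Lh_t$, and
\[
\frac{h_{t+1}}{h_t}\le(1+\zeta Lh_t)\frac{\mu(R^{t+1})}{\mu(R^t)}\le(1+\zeta Lh_t)(1+3\eta_t)u_t .
\]
By \eqref{eq:contract}, the sum of $h_t$ over these steps is at most $1/\gamma_0$. Thus $h_\sigma\lesssim\Pi_\sigma$, where $\Pi_t$ is the product of $u_{t'}$ over the steps $t'<t$ that cut coordinate $j$.

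Let $M_t=\Pi_t^kn_t^{-a_k}$. A cut along $j$ multiplies $M_t$ by $u_t^{k-a_k}\le(1+K/n_t)(1-\gamma)^{k-a_k}$. Any other cut multiplies it by $u_t^{-a_k}\le(1+K/n_t)\gamma^{-a_k}$. The first bound is the smaller one, and it applies with conditional probability at least $\pi$. Since $\phi_k(a_k)=1$, the process $M_t/\prod_{t'<t}(1+K/n_{t'})$, stopped at the bounded time $\sigma$, is a supermartingale. Hence $\E M_\sigma\lesssim s^{-a_k}$, and $n_\sigma<2m_1$ gives $\E h_\sigma^k\lesssim\rho^{a_k}$. The leaf lies in $R^\sigma$, so summing over $j$ proves the first claim.

For the second claim, apply the same argument to $M_t=h_t^kn_t^{-a_k}$, using \eqref{eq:contract} and $u_t\ge\gamma-1/n_t$.
\end{proof}

\begin{lemma}\label{lem:diam}
We have $\E\sup_xB^{-1}\sum_bD_b(x)\lesssim\rho^{a}+1/B$.
\end{lemma}

\begin{proof}
Since $m/s\le\rho^a$, we may pass to fewer trees and assume $B\le s/m$. The trees for which $\cE_b$ fails contribute at most $p/s$. Put $g_b=\ind_{\cE_b}D_b/p\in[0,1]$ and $\lambda=1+(a_2-a)\log(1/\rho)$. From $e^{\lambda g}\le1+\lambda g+e^\lambda g^2$ and Lemma~\ref{lem:moment}, for every $x$,
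\[
\E[e^{\lambda g_b(x)}\mid\cD,I_b]\le1+K\lambda\rho^a+Ke^\lambda\rho^{a_2}\le\exp(K\lambda\rho^a).
\]
For a corner point $z$ with a given label, bound $g_b$ by one for the trees in the label. This gives $\E\exp\{\lambda\sum_bg_b(z)\}\le\exp(p\lambda+KB\lambda\rho^a)$. There are at most $(s/m)^{2p}$ labels, so by \eqref{eq:rho},
\[
\E\sup_x\sum_bg_b(x)\le p+KB\rho^a+\frac{2p\log(s/m)}{\lambda}\lesssim1+B\rho^a. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:score}]
We have $|S_n-S|\le|\hat G-G|+|\hat H-H|$, so $\Sigma(x)\lesssim\Delta(x)$ by Lemma~\ref{lem:beran}. Combine \eqref{eq:decomp} and \eqref{eq:rho} with Lemmas \ref{lem:noise} and \ref{lem:diam} for the uniform bound, and with Lemmas \ref{lem:noise} and \ref{lem:moment} for the pointwise bound.
\end{proof}

The proof applies equally to the second set of exponents in Lemma~\ref{lem:moment}, which also satisfy $0<a_1<a_2$ and $a_1\le1$. For another estimator $\hat G$, omit Lemma~\ref{lem:beran} and remove the functions involving $\delta$ from $\cF$.

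\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\paragraph{Upper bounds.}
As in \citet{li2020}, conditional independence gives $S(q;\tau,x)=G(q|x)\{F(q|x)-\tau\}$. Each level in the definition of $\err$ has a root $q^*\in[-r,r]$. Since $G\ge\kappa$ on this interval,
\[
\kappa\,|F(\hat q_\tau|x)-\tau|\le|S_n(\hat q_\tau)|+\Sigma(x)\le|S_n(q^*)|+\Sigma(x)\le2\Sigma(x).
\]
Thus $\err(x)\lesssim\Sigma(x)\lesssim\Delta(x)$, and part (i) follows from Theorem~\ref{thm:score} and the remark after its proof.

\paragraph{Two models.}
For part (ii) it suffices to treat each of the four terms, truncated at one, separately. Let $X$ be uniform, $C=2r$, and
\[
F(q|x)=u+\beta x_1u(1-u),\qquad u=2q/(3r)\in[0,1],
\]
where $\beta$ is $0$ or $\min\{L,1/4\}$. Conditions \ref{c:lip}, \ref{c:id} and \ref{c:design} hold. Also $H=F$ and $S_n=\hat H-\tau$.

With $q_0=3r/4$ we have $F(q_0|x)=1/2+\beta x_1/4$ and $F(r|x)-F(q_0|x)\ge1/7$. For the level $\tau=\min\{\hat H(q_0|x),F(r|x)\}$, the function $|S_n|$ is nondecreasing on $[q_0,r]$, so $\hat q_\tau(x)\le q_0$. Hence
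\begin{equation}\label{eq:lb}
\err(x)\ge\tfrac17\{\hat H(q_0|x)-H(q_0|x)\}.
\end{equation}
If the rule ignores the responses and $x_1=0$, the difference in braces has conditional mean $(\beta/4)\sum_iw_i(x)X_{i1}$ given the covariates and the trees.

In all rules below, a cut that sends $k'$ points to the left is placed at the $(k'+1)$th smallest value in the node. A \emph{median cut} of $k$ points has $k'=\lfloor k/2\rfloor$.

\paragraph{The term $(m/s)^a$.}
Take $\beta>0$. Independently at each node, choose coordinate $1$ with probability $\pi$, and otherwise choose uniformly among the others. In a node with $k$ points, give exactly $\max\{m,\lfloor\gamma k\rfloor\}$ points to the right child if coordinate $1$ is chosen, and to the left child otherwise.

Follow the path of $x=0$, with the notation of Lemma~\ref{lem:moment} for $j=1$. Given the chosen coordinates, the counts are fixed. Given also the cuts, the points of each node on the path are i.i.d.\ uniform in it. A cut along coordinate $1$ multiplies the width by a beta variable with conditional mean $(n_{t+1}+1)/(n_t+1)\ge u_t$. Therefore $\E\sum_iw_i(0)X_{i1}\ge\frac12\E\,\Pi_{\rm leaf}$.

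Let $\sigma'=\min\{t:n_t<2m/\gamma\}$. Before $\sigma'$, cuts along coordinate $1$ have $u_t\ge1-\gamma$, and the others have $u_t\le\gamma$. By \eqref{eq:a}, $\Pi_tn_t^{-a}$ stopped at $\sigma'$ is a submartingale. As $n_{\sigma'}\ge m$, this gives $\E\,\Pi_{\sigma'}\ge(m/s)^a$. The later ratios $u_t$ have product at least $\gamma/2$. By \eqref{eq:lb}, $\E\err(0)\gtrsim(m/s)^a$.

\paragraph{The term $1/B$.}
Take $\beta>0$, choose coordinates as above, and use median cuts. Draw the coordinates of tree $1$ in advance on the infinite binary tree. The nodes reached without a cut along coordinate $1$ form a Galton--Watson process, with two children with probability $1-\pi$ and none otherwise. It survives with probability $(1-2\pi)/(1-\pi)>0$, as in \citet[Proposition 2.23]{bladt2026}.

On survival, follow the leftmost infinite path to a leaf, and let $x$ be the lower corner of that leaf. Then $x_1=0$. The leaf was determined without the first coordinates of the data, so their average in it has mean $1/2$. The other trees contribute nonnegative amounts to $\sum_iw_i(x)X_{i1}$. By \eqref{eq:lb}, $\E\sup_x\err(x)\gtrsim1/B$.

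\paragraph{Two lemmas for the remaining terms.}
If $s$ is bounded, or if $m>s^{3/4}$, both remaining terms are $\lesssim(m/s)^a$. We may thus assume that $d=\lfloor\log_2(s/m)\rfloor$ is of order $\log s$ and exceeds any given constant. Take $\beta=0$. The signs $\varepsilon_i=2\,\ind(Y_i\le q_0)-1$ are i.i.d., symmetric and independent of the covariates, and
\[
\hat H(q_0|x)-H(q_0|x)=\tfrac12\sum_iw_i(x)\varepsilon_i .
\]

The first lemma shows that a rule can control the shape of its leaves in spite of the random splits. Let $\eta=(1/p-\pi)/2$, and let $v$ be a probability vector with all $v_j\ge\pi+\eta$. At a node of depth $t$, let $U_{t,j}$ be $tv_j$ minus the number of its ancestors cut along $j$. \emph{Rule $v$} chooses a uniform coordinate with probability $p\pi$, and otherwise the first coordinate maximizing $U_{t,j}$. It uses median cuts, so it satisfies Condition~\ref{c:tree}.

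\begin{lemma}\label{lem:steer}
There is $A_1$, depending only on $p$ and $\pi$, such that for every $x$, under rule $v$,
\[
R_b(x)\subset Q_v(x):=\prod_j[x_j-A_12^{-dv_j},\,x_j+A_12^{-dv_j}]
\]
with probability at least $0.9$. Moreover $s|Q_v(x)|\le2(2A_1)^pm$.
\end{lemma}

\begin{proof}
Nodes of depth $t<d$ hold $n_t\ge2^{d-t}m$ points, so they are split. Along the path of $x$, the chosen coordinates are independent of the data, and $U_t$ is a Markov chain. We bound it by a drift argument as in \citet{hajek1982}.

Let $U^*=\max_jU_{t,j}$. Since $\sum_jU_{t,j}=0$, we have $\|U_t\|_2\le2pU^*$ and
\[
\E[\langle U_t,U_{t+1}-U_t\rangle\mid U_t]=-\sum_j(v_j-\pi)(U^*-U_{t,j})\le-\eta pU^*\le-\tfrac\eta2\|U_t\|_2 .
\]
The increments have norm at most $\sqrt2$. So $\E[\|U_{t+1}\|_2^2\mid U_t]\le(\|U_t\|_2-\eta/4)^2$ whenever $\|U_t\|_2\ge4/\eta$. With $\lambda=\eta/16$ and $e^u\le1+u+u^2$ for $|u|\le1$, we get
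\[
\E e^{\lambda\|U_{t+1}\|_2}\le(1-\eta^2/128)\,\E e^{\lambda\|U_t\|_2}+K .
\]
Hence $\|U_d\|_2\le K$ with probability at least $0.95$.

Now condition on the chosen coordinates. Call the observation at which a cut is placed a pivot. An earlier pivot inside the current node lies on one of its lower faces, so there are at most $p$ of them almost surely. By induction, given the earlier pivots and the memberships of the nodes so far, the other points of the node are i.i.d.\ uniform in it. If $n_t>4p$, the next cut lies between their order statistics of ranks $\lfloor n_t/2\rfloor+1-p$ and $\lfloor n_t/2\rfloor+1$. Its relative position thus has conditional mean distance at most $K/\sqrt{n_t}$ from $1/2$, and this is trivial for $n_t\le4p$.

The mean width at depth $d$ in direction $j$ is therefore at most
\[
2^{-dv_j+U_{d,j}}\prod_{t<d}(1+2K/\sqrt{n_t})\lesssim2^{-dv_j+U_{d,j}} .
\]
Markov's inequality gives the first claim. The second follows from $2^{-d}\le2m/s$.
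\end{proof}

\begin{lemma}\label{lem:select}
Let $J\ge11$. Let $W^1,\dots,W^J$ be random probability vectors, and let $S_1,\dots,S_J$ be disjoint random index sets of size at most $M$. Suppose that they are jointly independent of the signs and that $\E\sum_{i\in S_l}W_i^l\ge0.7$ for all $l$. Then there is an index $l^*$, depending only on the sets, the signs in them and independent randomization, such that
\[
\E\sum_iW_i^{l^*}\varepsilon_i\gtrsim\min\{1,\sqrt{\log J/M}\}.
\]
\end{lemma}

\begin{proof}
Pad each $S_l$ to size $M$ with new independent signs, and let $\bar\varepsilon_l$ be the average of its $M$ signs. Let $l^*$ be a uniformly chosen maximizer of $\bar\varepsilon_l$, and let $\chi=\E\max_l\bar\varepsilon_l$. Condition on the sets and the vectors. By symmetry, $\E[\varepsilon_i\ind(l^*=l)]$ equals $\chi/J$ for $i\in S_l$, equals $-\chi/\{J(J-1)\}$ for $i$ in another of the sets, and is zero otherwise. Therefore
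\[
\E\sum_iW_i^{l^*}\varepsilon_i\ge\chi\{0.7-1/(J-1)\}\ge0.6\chi .
\]
To bound $\chi$, split $M$ signs into $g=\min\{M,\lfloor\log J/\log11\rfloor\}$ blocks of size at least $M/(2g)$. By the Paley--Zygmund inequality, a sum of $k$ signs is at least $\sqrt k/2$ with probability at least $3/32>1/11$. So $\PP\{\bar\varepsilon_l\ge\sqrt{g/(8M)}\}\ge1/J$. The negative part of the maximum has mean at most $2^{1-J}/\sqrt M$. Hence
\[
\chi\ge(1-e^{-1})\sqrt{g/(8M)}-2^{1-J}/\sqrt M\ge\tfrac15\sqrt{g/M}. \qedhere
\]
\end{proof}

\paragraph{The term $\sqrt{\log s/(mN)}$.}
Use rule $v=(1/p,\dots,1/p)$. Choose $J\gtrsim2^d$ points $x^l$ whose boxes $Q_v(x^l)$ are disjoint, and let $W^l_i=w_i(x^l)$. The set $\{i:X_i\in Q_v(x^l),\ W_i^l>0\}$ has mean size at most $\min\{2mB,\,n|Q_v(x^l)|\}\le KmN$. Let $S_l$ be this set if its size is at most $M=\lceil10KmN\rceil$, and the empty set otherwise.

By Lemma~\ref{lem:steer} and Markov's inequality, $\E\sum_{i\in S_l}W_i^l\ge0.8$. Lemma~\ref{lem:select} and \eqref{eq:lb} at $x^{l^*}$ give
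\[
\E\sup_x\err(x)\gtrsim\min\{1,\sqrt{\log s/(mN)}\}.
\]

\paragraph{The term $\sqrt{\log\log s/m}$.}
Fix any $x$ and consider one tree. For a large constant $g$ and $1\le l\le J=\lfloor\eta d/g\rfloor$, let
\[
v^l=(1/p+lg/d,\ 1/p-lg/d,\ 1/p,\dots,1/p),\qquad Q_l=Q_{v^l}(x).
\]
The boxes with a larger index than $l$ are thinner than $Q_l$ in direction $1$ by a factor of at least $2^g$. Those with a smaller index are thinner in direction $2$ by at least the same factor. The part $O_l$ of $Q_l$ covered by other boxes thus has volume at most $2^{1-g}|Q_l|$. Choose $g$ so that $s|O_l|\le m/10$.

Let $S_l$ be the set of subsample points in $Q_l\setminus O_l$ if there are at most $M=\lceil20(2A_1)^pm\rceil$ of them, and the empty set otherwise. Let $W^l$ be the weights at $x$ of the tree grown by rule $v^l$. Each weight is at most $1/m$, so $\E\sum_{i\in S_l}W_i^l\ge0.9-0.1-0.1$.

Now let each tree compute $l^*$ from its own subsample and then follow rule $v^{l^*}$ with fresh randomization. This rule satisfies Condition~\ref{c:tree}. The mean of $\hat H$ does not depend on $B$, so Lemma~\ref{lem:select} yields
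\begin{equation}\label{eq:loglog}
\E\hat H(q_0|x)-H(q_0|x)\gtrsim\min\{1,\sqrt{\log\log s/m}\}.
\end{equation}
With \eqref{eq:lb}, this completes the uniform lower bound. This term and the term $(m/s)^a$ were obtained at fixed points, which gives the pointwise lower bound. \qed

\medskip
The proof of \eqref{eq:loglog} uses only that $X$ is uniform and that $Y$ is independent of $X$ with $H(q_0)=1/2$. It applies when $T$ and $C$ are independent standard normal variables, $\hat G=G$, $r>|q_0|$, $s=n$, and $m\to\infty$ with $m\le\log\log n$. The conditions of \citet{li2020} then hold with $\gamma=1/3$, but $S_n(q_0)-S(q_0)$ does not tend to zero in probability.

\begin{proof}[Proof of Corollary \ref{cor:iff}]
The four conditions say that $\epsilon_n+1/B\to0$, for any positive exponent. They are sufficient by part (i). If one fails, the corresponding construction above, which uses one fixed distribution, keeps $\E\sup_x\err(x)$ away from zero along a subsequence. Since $\err\le1$, convergence in probability fails.
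\end{proof}

\subsection{Proof of Theorem \ref{thm:floor}}

\begin{proof}
Constants here may depend on the quantities listed in the theorem. By \eqref{eq:rho} we may assume that $\rho$ is small, since otherwise $\epsilon_n\ge c$. Let $\Lambda_x=-\log\{1-F(\cdot|x)\}=\int(1-H)^{-1}d(H-H_0)$. By Condition~\ref{c:lip} and integration by parts, $\Lambda_x(q)$ is continuous in $x$ for $q\le r$. In particular, $F(r|x)-F(q_0|x)\ge c$ for all $x$.

\emph{Step 1: a leaf containing two different hazards.} There are points $y,y'$ that differ in a single coordinate $j$ and have $\Lambda_y(q_0)\ne\Lambda_{y'}(q_0)$. Choose $\eta>0$ so that
\begin{equation}\label{eq:gap}
|\Lambda_x(q_0)-\Lambda_{x'}(q_0)|\ge\eta
\end{equation}
whenever $\|x-y\|_\infty\le\eta$ and $\|x'-y'\|_\infty\le\eta$. Choose $k$ with $(1-\gamma_0)^k\le\eta$.

With probability at least $(1-1/s)\pi^{(p-1)k}$, the event $\cE_1$ holds and the first $(p-1)k$ cuts of tree $1$ on the path of $y$ cycle through the coordinates other than $j$. As $\rho$ is small, \eqref{eq:contract} applies to these cuts. The node reached has full width in direction $j$ and width at most $\eta$ in the others.

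The candidate sets at and below this node are fresh. By the branching argument of Appendix~\ref{app:main}, with conditional probability at least $(1-2\bar\pi)/(1-\bar\pi)$ it contains a leaf $R$ reached without $j$ ever being a candidate. So on an event $\mathcal A$ of probability at least $c$, one leaf $R$ of tree $1$ contains points $x,x'$ satisfying \eqref{eq:gap}. These are determined by $(\cD,I_1,\theta_1)$.

For $z\in\{x,x'\}$, write
\begin{equation}\label{eq:mix}
\hat P_z=\Big(1-\frac1B\Big)P_z+\frac1BP_R+\nu_z,\qquad
\|\nu_z\|\le\frac1B\sum_b\xi_b(z)+\frac LB\sum_{b\ge2}D_b(z).
\end{equation}
Apply Lemma~\ref{lem:noise} to the first sum, and Lemma~\ref{lem:moment}, conditionally on tree $1$, to the second. This gives $\E[\|\nu_z\|\ind_{\mathcal A}]\le K\epsilon_n$. Let
\[
\omega=\err(x)+\err(x')+\|\nu_x\|+\|\nu_{x'}\|+1/m .
\]
It remains to show that $\omega\ge c/B$ on $\mathcal A$. We may assume that $\omega$ is below a small constant. Then $1-\hat H(r|z)\ge\kappa/2$ by \eqref{eq:mix}.

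\emph{Step 2: accurate quantiles imply an accurate hazard.} Fix $z$ and drop it from $F$, $\hat G$ and $\hat H$. Let $1-\hat F$ be the product \eqref{eq:beran} with exponent $\delta_i$ in place of $1-\delta_i$. Telescoping gives $1-\hat H=(1-\hat F)\hat G$, so $S_n=\hat G\,(\hat F-\tau)$ with $\hat G>0$ on $[-r,r]$. Also $\hat F(-r)=F(-r)=0$, and the jumps of $\hat F$ are at most $2/(\kappa m)=O(\omega)$. If $\tau\le F(r)$ is a value of $\hat F$ on $[-r,r]$, then $\hat q_\tau$ is the first point of this interval at which it is taken.

Let $q\in[-r,q_0]$. Taking the largest such value $\tau\le\min\{\hat F(q),F(r)\}$ shows that $\min\{\hat F(q),F(r)\}\le F(q)+O(\omega)$. As $F(r)-F(q_0)\ge c$, this gives $\hat F(q)\le F(q)+O(\omega)$.

Next, $\hat F$ must jump in $(q,r]$. Otherwise, for all $\tau\in(\hat F(q),F(r)]$, the function $|S_n|=\hat G\,(\tau-\hat F)$ drops at every $Y_i\le r$ of positive weight and is constant between them. All these levels would then share one $\hat q_\tau$, forcing $2\omega\ge F(r)-\hat F(q)\ge c-O(\omega)$, which is impossible. The value $\tau$ after the first such jump satisfies $\tau\le\hat F(q)+O(\omega)\le F(r)$. Hence $F(q)\le F(\hat q_\tau)\le\hat F(q)+O(\omega)$.

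We have shown that $\sup_{q\le q_0}|\hat F-F|=O(\omega)$. Let $\hat\Lambda=\int d(\hat H-\hat H_0)(u)/\{1-\hat H(u-)\}$. As in Lemma~\ref{lem:beran}, $|\hat\Lambda+\log(1-\hat F)|=O(1/m)$. Therefore $\sup_{q\le q_0}|\hat\Lambda-\Lambda_z|=O(\omega)$.

\emph{Step 3: isolating tree $1$.} Consider the linear functional
\[
\Psi(\nu)=\int_{(-\infty,q_0]}\frac{\nu(Y\in du,\ \delta=1)-\nu(Y\ge u)\,d\Lambda_z(u)}{P_R(Y\ge u)} .
\]
Integration by parts gives $|\Psi(\nu)|\le K\|\nu\|$. We have $\Psi(P_z)=0$ and $\Psi(P_R)=\Lambda_R-\Lambda_z(q_0)$, where $\Lambda_R=\int_{-\infty}^{q_0}P_R(Y\in du,\delta=1)/P_R(Y\ge u)$ does not depend on $z$. Moreover,
\[
\Psi(\hat P_z)=\int_{(-\infty,q_0]}\frac{\hat P_z(Y\ge u)}{P_R(Y\ge u)}\,d(\hat\Lambda-\Lambda_z)(u)=O(\omega),
\]
because the supremum and the total variation of the integrand are at most $K$. Applying $\Psi$ to \eqref{eq:mix} yields $|\Lambda_R-\Lambda_z(q_0)|\le KB\omega$ for both $z=x$ and $z=x'$. By \eqref{eq:gap}, $\eta\le2KB\omega$.
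\end{proof}

\subsection{Proof of Theorem \ref{thm:trim}}

\begin{proof}
The function $\ell(\alpha)=\pi(1-\alpha)\log(1-\gamma)-(1-\pi)\alpha\log\gamma$ is increasing and vanishes at $a^*$. Strict Jensen's inequality in \eqref{eq:a} gives $\ell(a)<0$, so $a<a^*$. For $\alpha<a^*$, the map $k\mapsto\phi_k(k\alpha)$ equals one at $k=0$ and has derivative $\ell(\alpha)<0$ there. Hence $\eta=a_k-k\alpha>0$ for some small $k$.

Call tree $b$ \emph{wide} at $x$ if $\cE_b$ holds and $D_b(x)>\rho^\alpha$. By Lemma~\ref{lem:moment} and Markov's inequality, this has probability at most $K\rho^\eta$ given $(\cD,I_b)$. By \eqref{eq:rho}, we may assume that $\rho$ is small, and then $s/m\le\rho^{-K}$. For $B\ge8p$, a union bound over corner points shows that the probability that more than $B/4$ trees are wide at some $x$ is at most
\[
(Bs/m)^p\,2^B(K\rho^\eta)^{B/4-p}\le\rho^{\eta B/16-Kp}.
\]
This is at most $\rho$ for $B\ge B_0$. By Markov's inequality, more than $B/4$ of the events $\cE_b$ fail with probability at most $4/s$.

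Outside these two events, at every $x$ all retained leaves have diameter at most $\rho^\alpha$. The trimmed weights then satisfy $\Delta(x)\le(2/B)\sum_b\xi_b(x)+L\rho^\alpha$. The bound $\err(x)\lesssim\Delta(x)$ holds for any weights, and $\err\le1$. Lemma~\ref{lem:noise} and \eqref{eq:rho} finish the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop:honest}}

\begin{proof}
Let $\bar P_x=\sum_iw_i(x)P_{X_i}$. Then $\|\bar P_x-P_x\|\le(L/B)\sum_bD_b(x)$, which Lemmas \ref{lem:moment} and \ref{lem:diam} control.

Condition on all covariates, fix $x$ and $f\in\cF$, and let $\eta_b=\sum_iw_{bi}(x)\{f(Y_i,\delta_i)-P_{X_i}f\}$. Given the subsamples, honesty and Hoeffding's lemma give $\E e^{\lambda\eta_b}\le e^{\lambda^2/(8m)}$.

We follow the representation of \citet{hoeffding1963}. Cut a random permutation of the sample into $\lfloor n/(s+|I_b'|)\rfloor\ge n/(4s)$ disjoint blocks, and grow a tree on each. Given the permutation, these trees are independent, and $U=\E[\eta_1|\cD]$ is the conditional mean of their average given $\cD$. Hence $\|U\|_{L^k}\lesssim\sqrt{ks/(mn)}$ for $k\ge2$.

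Given $\cD$, the $\eta_b$ are i.i.d. Symmetrization and Khintchine's inequality give
\[
\Big\|B^{-1}\sum_b\eta_b-U\Big\|_{L^k}\lesssim\sqrt{k/B}\,\|\eta_1\|_{L^k}\lesssim k/\sqrt{mB}.
\]
Thus $\|(\hat P_x-\bar P_x)f\|_{L^k}\lesssim k/\sqrt{mN}$. Taking $k=2+\log J$, the maximum of $|(\hat P_x-\bar P_x)f|$ over $J$ pairs $(x,f)$ determined by the covariates has mean $\lesssim\log(2J)/\sqrt{mN}$.

For a fixed $x$, use $O(mN)$ values of $q$ that divide $(-\infty,r]$ into intervals on which $H(\cdot|x)$, and hence $H_0(\cdot|x)$, increases by at most $1/(mN)$. Monotonicity in $q$ then gives the first bound for $\Delta(x)$.

For the second bound, the assumption on the thresholds implies that $(n^2+1)^p$ points determined by the covariates represent all weight vectors. Use these points, together with $O(n^2)$ values of $q$ between which every $H(\cdot|X_i)$ increases by at most $1/n\le1/(mN)$. In both cases we conclude with $\err(x)\lesssim\Delta(x)$.
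\end{proof}

\end{document}
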